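\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\def\cX{{\mathcal X}} \def\cG{{\mathcal G}} \def\cR{{\mathcal R}}
\def\cT{{\mathcal T}} \def\cI{{\mathcal I}} \def\cL{{\mathcal L}}
\def\sX{\mathscr{X}} \def\sL{\mathscr{L}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Rmk}[Def]{Remark}

\title{Lower Bounds for the Computation of Markov Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A symmetric continuous-time game of $N+1$ players on $d$ states with a strongly convex control cost has a unique Markov perfect equilibrium. H\"ofer, Lauri\`ere, Soner and Yan compute it by Picard iterations, without monotonicity. We show that, in this generality, a polynomial dependence on $N$ is unavoidable. We construct games with constant rate coefficients, quadratic control cost and linear terminal cost, all independent of $N$, whose equilibria display order $N$ steps of a prescribed one-dimensional cellular automaton. For one fixed game, approximating a single value to constant accuracy is EXP-hard when $N$ is written in binary, and is impossible in time $O(N^{1/3})$ on a deterministic Turing machine. Both statements extend to $N^{-8}$-equilibria. If a smooth running cost is known only through evaluations, then for every $d\ge2$, approximating one value of the exact equilibrium can require order $N^{d-1}$ evaluations, which is the size of the whole Nash system. The examples have degenerate noise and are evaluated on the boundary of the simplex.
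\end{abstract}

\section{Introduction}

We consider symmetric games in which $N+1$ players control their jump rates on a set of $d$ states. Gomes, Mohr and Souza~\cite{GMS} proved that such a game has exactly one Markov perfect equilibrium (MPE). It is determined by a system of order $N^{d-1}$ ordinary differential equations, called the Nash-Lasry-Lions (NLL) equation. H\"ofer, Lauri\`ere, Soner and Yan~\cite{HLSY} showed that Picard and weighted Picard iterations of the best response converge geometrically to this equilibrium, and that they tolerate numerical errors. No monotonicity is needed. To avoid tabulating the NLL system, they also propose computing best responses by simulation and storing them in neural networks.

All constants in~\cite{HLSY} are allowed to depend on $N$, and there are reasons to hope that some method can remove this dependence. Under Lasry-Lions monotonicity and smoothness, the value function is within $O(1/N)$ of the solution of the master equation~\cite{BC,CP}. Without monotonicity, solutions of the mean-field game still provide approximate Nash equilibria for all large $N$~\cite{CF}. In the non-monotone two-state models of~\cite{BZ,CDFP}, which serve as benchmarks in~\cite{HLSY}, the limit is the entropy solution of a conservation law and has a single shock; see also~\cite{HL}.

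In this work, we show that the hope fails in the class of the first of these benchmarks, once more states and constant uncontrolled rates are allowed. The equilibrium can carry out an arbitrary computation, with one memory cell for each point of a two-dimensional slice of the discretized simplex.

Known hardness results for stochastic games~\cite{DGZ,DLMWY} and mean-field games~\cite{YGH} concern the class PPAD, and the game is part of the input. The work closest to ours is on combinatorial games. Larsson and W\"astlund~\cite{LW} and Fink~\cite{Fi} showed that the winning positions of two-player games on heaps can emulate cellular automata. Gurvich and Vyalyi~\cite{GV} deduced from the time hierarchy theorem that one fixed subtraction game needs exponential time. We borrow from these papers the use of NOR gates on a lattice, of extra coordinates that record the phase of the computation, and of one machine that treats all inputs.

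In those games, a single token decides the winner by the rules. In ours, the move of one player changes the costs of the others by $O(1/N)$, so the equilibrium itself has to amplify it. We achieve this with a dynamic run, in the spirit of Diamond and Dybvig~\cite{DD}, which creates a shock like that of~\cite{CDFP}. One departure triggers a macroscopic exit, and different runs exclude each other. The probabilities of the various runs then serve as logical signals.

Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:sim} embeds order $N$ steps of a cellular automaton in the equilibrium of a game whose data do not depend on $N$.
\item Theorem~\ref{thm:time} gives one game for which approximating a value is EXP-hard, with $N$ in binary, and is impossible in deterministic Turing time $O(N^{1/3})$. This needs no complexity assumption, and it covers $N^{-8}$-equilibria. Unless $\mathrm{EXP}\subset\mathrm{P/poly}$, ReLU networks described by $(\log N)^{O(1)}$ bits cannot represent such equilibria.
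\item Theorem~\ref{thm:query} shows that a randomized method that learns a smooth running cost by evaluating it may need order $N^{d-1}$ evaluations to approximate one value of the exact equilibrium. This order is optimal.
\end{itemize}

Section~\ref{sec:game} recalls the model, and Section~\ref{sec:results} states the theorems and their limitations. The construction is in Section~\ref{sec:sim}. Section~\ref{sec:errors} treats approximate equilibria, Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:example} gives an example.
\vspace{5pt}

\textbf{Notation.} The set $\cX$ has $d$ elements, $\Sigma^{d-1}_N$ is the set of probability vectors on $\cX$ with entries in $N^{-1}\mathbb Z$, and $\sX:=\cX\times\Sigma^{d-1}_N$. Unit vectors are written $e_x$ or $e_i$. EXP is the class of problems that are decidable in time $2^{l^{O(1)}}$ on inputs of length $l$, and P/poly is the class of those with circuits of polynomial size; see~\cite{AB}.

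\section{Finite-player game}
\label{sec:game}

\subsection{Markov perfect equilibria and the NLL equation}

We use the model of~\cite[Section 2]{HLSY}. A player in state $x$ sees the distribution $\mu$ of the other $N$ players, and jumps to $x'$ at rate $\lambda^0_{x'}(x,\mu)+\lambda^1_{x'}(x,\mu)\alpha_{x'}(t,x,\mu)$. Controls are non-negative and Lipschitz in time. If a tagged player uses $\alpha$ and all others use $\beta$, the pair $(X_t,\mu_t)$ has generator $\sL^\alpha_x+\sL^\beta_\mu$, where the two terms describe the jumps of the tagged player and of the others. The tagged player pays
$$
J(t,x,\mu,\alpha;\beta)=\E\Big[\int_t^T\ell(X_u,\mu_u,\alpha(u,X_u,\mu_u))\,\d u+g(X_T,\mu_T)\ \Big|\ (X_t,\mu_t)=(x,\mu)\Big].
$$
Set $v^\beta:=\inf_\alpha J(\cdot,\alpha;\beta)$. A control $\beta$ is an \emph{$\varepsilon$-MPE} if $J(\cdot,\beta;\beta)\le v^\beta+\varepsilon$ on $[0,T]\times\sX$, and an \emph{MPE} if this holds with $\varepsilon=0$.

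\begin{Def}
{\rm A game is \emph{linear-quadratic} (LQ) if $T$ is an integer, the coefficients $\lambda^0_{x'}(x)\in\mathbb Q_+$ and $\lambda^1_{x'}(x)\in\{0,1\}$ do not depend on $\mu$, and
$$
\ell(x,\mu,a)=\tfrac12|a|_2^2,\qquad g(x,\mu)=\sum_{z\in\cX}G_{xz}\,\mu_z
$$
for a rational matrix $G$. None of these data depends on $N$.}
\end{Def}

We allow negative costs, since adding a constant to $\ell$ or to $g$ does not change the equilibria. For an LQ game and $v:\sX\to\mathbb R$, define
\begin{align*}
\alpha[v]_{x'}(x,\mu)&:=\lambda^1_{x'}(x)\,\big(v(x,\mu)-v(x',\mu)\big)^+,\\
\Phi(v)&:=\tfrac12|\alpha[v]|_2^2+\big(\sL_x^{\alpha[v]}+\sL_\mu^{\alpha[v]}\big)v.
\end{align*}
The NLL equation is $-\dot v=\Phi(v)$, $v(T)=g$. It has a unique solution $v^N$, and $\alpha[v^N]$ is the unique MPE; see~\cite[Theorem 6]{GMS} and~\cite[Proposition 2.5]{HLSY}.

\begin{Def}
{\rm Set $\delta:=N^{-4/3}$. An \emph{approximate solution} is a function $v$, continuously differentiable in time, such that $v(T)=g$ and $|\dot v+\Phi(v)|\le\delta$ on $[0,T]\times\sX$.}
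\end{Def}

\subsection{Configurations}

In the proofs we use the \emph{remaining time} $s=T-t$, and we count all the players. A \emph{configuration} is a vector $n$ of non-negative integers, indexed by $\cX$, with sum $N+1$. Put $n^{zz'}:=n-e_z+e_{z'}$. Given an approximate solution $v$, for $n_x\ge1$ we set
$$
V_x(s,n):=v\big(T-s,x,\tfrac{n-e_x}N\big),\qquad g_x(n):=V_x(0,n),
$$
$$
a_{xx'}(s,n):=\lambda^1_{x'}(x)\big(V_x(s,n)-V_{x'}(s,n^{xx'})\big)^+.
$$
With a residual $|\zeta_x|\le\delta$, and with the dot now denoting $\partial_s$, we have
\begin{equation}\label{eq:V}
\dot V_x(n)=\sum_{x'\ne x}\Big[\lambda^0_{x'}(x)\big(V_{x'}(n^{xx'})-V_x(n)\big)-\tfrac12a_{xx'}(n)^2\Big]+\cG^xV_x(n)+\zeta_x(n),
\end{equation}
where
$$
\cG^x\varphi(n):=\sum_{z\ne z'}(n_z-\mathbf 1_{z=x})\big(\lambda^0_{z'}(z)+a_{zz'}(s,n)\big)\big(\varphi(n^{zz'})-\varphi(n)\big).
$$
Let $\P^x_{s,n}$ be the law of the chain with generator $\cG^x$ that starts from $n$ with remaining time $s$ and runs until no time remains. In this chain one player is frozen at $x$. Omitting the indicator defines $\P_{s,n}$. The expressions $\E^x_{s,n}[\varphi]$ and $\E_{s,n}[\varphi]$ denote the expectation of $\varphi$ at the \emph{final} configuration.

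We say that $x$ is \emph{active with exit $x'$} if $\lambda^1_{x'}(x)=1$ and all other entries of $\lambda^0(x)$ and $\lambda^1(x)$ vanish. We then write $a_x:=a_{xx'}$.

\section{Lower bounds}
\label{sec:results}

An \emph{automaton} consists of a finite alphabet $\Gamma$, a letter $\gamma_0$ and a rule $\phi:\Gamma^2\to\Gamma$. Its \emph{diagram} is the array
$$
\omega(p,0)=\omega(0,q)=\gamma_0\quad(p,q\ge0),\qquad
\omega(p,q)=\phi\big(\omega(p-1,q),\omega(p,q-1)\big)\quad(p,q\ge1).
$$
This is the evolution of a one-dimensional cellular automaton, with $p+q$ as its time.

\begin{Thm}\label{thm:sim}
There is an absolute constant $c_1>0$ with the following property. For every automaton and every $S\subset\Gamma$, there are an LQ game, an active state $x_*$ with exit $x_*'$, and an integer $\nu$ such that the following holds for all large $M$ and $N=\nu M$. There are points $\mu^M(p,q)\in\Sigma^{d-1}_N$, $0\le p,q\le M$, at which every approximate solution $v$ satisfies, for all $t\in[0,1]$,
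$$
\begin{aligned}
v(t,x_*,\mu^M(p,q))&\le-1, &\quad \alpha[v(t)]_{x_*'}(x_*,\mu^M(p,q))&=0, &\quad&\text{if }\omega(p,q)\in S,\\
v(t,x_*,\mu^M(p,q))&\ge0, & \alpha[v(t)]_{x_*'}(x_*,\mu^M(p,q))&\ge c_1, &&\text{if }\omega(p,q)\notin S.
\end{aligned}
$$
The vector $N\mu^M(p,q)$ is an affine function of $(M,p,q)$ with integer coefficients.
\end{Thm}

We prove this in Section~\ref{sec:sim}. Its main consequence concerns a single game, so that the only input is $(N,x,N\mu)$, written in binary.

\begin{Thm}\label{thm:time}
There is an LQ game with the following properties.
\begin{enumerate}[\rm(i)]
\item Computing $v^N(0,x,\mu)$ within $1/4$ is EXP-hard, and no deterministic multi-tape Turing machine does it in time $O(N^{1/3})$.
\item Both statements remain true if the answer need only be within $1/4$ of $J(0,x,\mu,\beta;\beta)$ for some $N^{-8}$-MPE $\beta$, which may depend on the input.
\item Suppose that, for every large $N$, some $N^{-8}$-MPE is given by a ReLU network with rational weights, described by $(\log N)^{O(1)}$ bits. Then $\mathrm{EXP}\subset\mathrm{P/poly}$.
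\end{enumerate}
\end{Thm}

The exponent above does not grow with $d$. The full size of the NLL system appears when the cost is known only through evaluations, as in the Monte Carlo algorithm of~\cite[Section 6.2]{HLSY}. For a smooth function $f$ on $\cX\times\mathbb R^d$, let $v^{N,f}$ be the equilibrium value when the running cost is $\frac12|a|_2^2+f(x,\mu)$.

\begin{Thm}\label{thm:query}
For every $d\ge2$, there are an LQ game with $d$ states and a constant $c>0$ with the following property. Fix $r\ge0$, and let $N$ be a sufficiently large multiple of $d-1$. Then there is $(x,\mu)\in\sX$ such that any randomized algorithm that returns $v^{N,f}(0,x,\mu)$ within $c$ with probability at least $2/3$, for every smooth $f$ with $\|f\|_{C^r}\le1$, makes at least $cN^{d-1}$ evaluations of $f$ in the worst case.
\end{Thm}

This order is optimal, because the $O(N^{d-1})$ values of $f$ on $\sX$ determine the game.

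\begin{Rmk}
{\rm The problem in Theorem~\ref{thm:time}(ii) is solvable in time polynomial in $N$, so EXP is the right class for it. Indeed, the explicit Euler scheme for the NLL equation with step $N^{-11}$ forms convex combinations, and therefore stays bounded. On bounded sets, $\Phi$ is of size $O(N)$ and is $O(N)$-Lipschitz in the maximum norm. The interpolated scheme thus has residual $O(N^{-9})$, also when it is rounded to $O(\log N)$ bits. By the verification argument, its feedback is an $O(N^{-9})$-MPE.}
\end{Rmk}

\begin{Rmk}
{\rm We list the limitations of these results. The horizon, the coefficients and the threshold for $N$ are very large, and so is the number of states in Theorem~\ref{thm:time}. The hard distributions lie on the boundary of the simplex, and the proofs do not cover a fixed positive noise between all pairs of states. We make no claim about $\varepsilon$-MPE for a fixed $\varepsilon$. Finally, Theorem~\ref{thm:query} uses exponentially small perturbations $f$. Unlike Theorem~\ref{thm:time}, it concerns only the exact equilibrium.}
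\end{Rmk}

\section{Simulation proof}
\label{sec:sim}

In this section we prove Theorem~\ref{thm:sim}. We begin with two estimates that hold in any LQ game. Throughout, $v$ is an approximate solution.

\subsection{Estimates}

\begin{Lem}\label{lem:FK}
Let $x$ be active with exit $x'$. Then $V_x(s,n)\le\E^x_{s,n}[g_x]+T\delta$. Suppose in addition that $a_x\le2$ and $V_{x'}\ge-T\delta$ at all configurations reachable from $n$. If $g_x\ge g^+-g^-$ almost surely at the final configuration, with $g^\pm\ge0$, then
$$
V_x(s,n)\ge e^{-T}\,\E^x_{s,n}[g^+]-\E^x_{s,n}[g^-]-2T\delta.
$$
\end{Lem}

\begin{proof}
The first bound follows from $\dot V_x\le\cG^xV_x+\delta$. For the second, write the quadratic term of \eqref{eq:V} as $\frac12a_x(V_{x'}(n^{xx'})-V_x(n))$. Then apply the Feynman-Kac formula with killing rate $a_x/2\le1$. The discount factor lies in $[e^{-T},1]$, and the payment upon killing is at least $-T\delta$.
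\end{proof}

The next lemma shows that one departure triggers a run. Set
$$
b(s):=\frac1{1+2s},\qquad \bar s:=\frac{e^{16}-1}2.
$$

\begin{Lem}\label{lem:run}
Let $R$ be active with exit $F$, where $F$ is absorbing and $g_F=0$. Let $M\le N$, and let $\cR$ be a set of configurations that is closed under all transitions. Let $r:\cR\to\{1,2,\dots\}$ be a function that no transition decreases and that the transition $R\to F$ increases by one. Assume that $n_R+r(n)\ge M$ and $g_R(n)\ge r(n)/M$ on $\cR$. If $M$ is large, depending only on $T$, then for all $n\in\cR$ with $n_R\ge1$,
$$
V_R(s,n)\ge\frac{b(s)}{2M}\quad\text{for all }s,\qquad V_R(s,n)\ge b(s)\quad\text{for }s\ge\bar s.
$$
Moreover, $a_R\le3$ at every configuration when $s\ge1$.
\end{Lem}

\begin{proof}
Note that $|V_F|\le T\delta$.
\vspace{5pt}

\noindent\emph{Step 1.} For $\tau\in[-1,1]$ and $u\in(0,1]$, let $\psi(\tau,u):=\frac12(\sqrt{\tau^2+4u}-\tau)$. Then $\psi_u=(\tau^2+4u)^{-1/2}$, and $\psi$ solves the Burgers equation $\psi_\tau=-\psi\psi_u$. Also,
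$$
u/2\le\psi\le1.62,\qquad \psi(1,u)<u,\qquad \psi(-1,u)\ge1.
$$
For $1/M\le u\le1/2$, concavity in $u$ gives
\begin{equation}\label{eq:diff}
M\big[\psi(\tau,u+1/M)-\psi(\tau,u)\big]\ge\psi_u(\tau,2u)\ge\psi_u(\tau,u)/\sqrt2.
\end{equation}
Define
$$
\tau(s):=\max\{1-\tfrac18\log(1+2s),\,-1\},\qquad u(n):=\min\{r(n)/M,\,1\},
$$
and the barrier $z(s,n):=b(s)\,\psi(\tau(s),u(n))$. Since $\tau=-1$ on $[\bar s,\infty)$, both lower bounds follow once we show that $V_R>z$ on $\cR$.
\vspace{5pt}

\noindent\emph{Step 2.} The inequality $V_R>z$ holds at $s=0$. Suppose that it first fails at $(s,n)$. Since $\dot b=-2b^2$ and $\dot\tau\ge-b/4$, the left derivative of $z$ satisfies
$$
\dot z\le b^2\psi\,(-2+\psi_u/4).
$$
As $z\ge b(T)/(2M)$ and $\delta\le M^{-4/3}$, we have $0.9z\le a_R\le1.1z$ at $(s,n)$. In particular, $\frac12a_R^2\le b^2\psi$. Every transition $n\to n'$ satisfies $V_R(n')-V_R(n)\ge z(n')-z(n)\ge0$, so all terms of $\cG^RV_R(n)$ are non-negative.

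If $u\ge1/4$, then $\psi_u\le1$. If $u<1/4$, then $n_R-1\ge M/2$, and by \eqref{eq:diff} the transition $R\to F$ contributes at least
$$
\frac{0.9}{2\sqrt2}\,b^2\psi\psi_u\ge\frac14\,b^2\psi\psi_u.
$$
In both cases $\dot V_R-\dot z\ge\frac34b^2\psi-\delta>0$. This is impossible at a first contact.
\vspace{5pt}

\noindent\emph{Step 3.} By \eqref{eq:V}, the function $Y(s):=\max_nV_R(s,n)-(T+s)\delta$ satisfies $\dot Y\le-\frac12(Y^+)^2$ almost everywhere. Hence $Y\le2/s$, and $a_R\le2/s+3T\delta\le3$ for $s\ge1$.
\end{proof}

\subsection{Construction of the game}

Four groups of players, the counters, define a site of a lattice. There are finitely many flags, and each has its own leaders and followers. When a leader moves, the followers run, and the prospect of this run deters the leaders of all other flags. The leaders' costs depend on which run occurs. As a counter may move before any leader does, the leaders at one site react to what would be done at the neighboring sites.
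\vspace{5pt}

\noindent\emph{Constants.} Fix $s_0\ge\bar s+1$ such that $e^{s_0}$ is an integer. Set $s_k:=s_0+k\log3$ for $1\le k\le6$, and fix an integer $T\ge s_6+2$. Choose positive rationals $\kappa,\eta$ and a positive integer $\rho$ with
$$
\kappa\le\tfrac12\big(1-e^{-b(s_0)/2}\big),\qquad c_1:=\tfrac14\kappa e^{-T},\qquad \eta\le c_1/6,\qquad \eta(3^\rho-1)^2\ge2.
$$
These constants are absolute. Next, $\Lambda$ is a perfect square that is large depending on the automaton, and $M$ is large depending on $\Lambda$. Put
$$
L:=\Lambda^2M,\qquad h:=1/(\Lambda M).
$$
In the rest of this section, the positive constants $c,C$ depend on neither $\Lambda$ nor $M$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$ with $\Lambda$ fixed.
\vspace{5pt}

\noindent\emph{Clocks.} A \emph{clock of index $k$} consists of three states $B,B',B''$. Its only transitions are uncontrolled: $B\to B'$ at rate $2\rho$ and $B'\to B''$ at rate $\rho$. With the integer $K:=e^{\rho s_k}$, the terminal costs of these states are $\eta(1-K)^2$, $\eta(1-K)$ and $\eta$. A player who enters $B$ with remaining time $s$ ends in them with probabilities $\pi^2$, $2\pi(1-\pi)$ and $(1-\pi)^2$, where $\pi=e^{-\rho s}$. The expected cost is therefore
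$$
w_k(s):=\eta\big(1-e^{\rho(s_k-s)}\big)^2\ge0.
$$
We have
\begin{equation}\label{eq:clock}
w_k\ge2\ \text{ on }[0,s_{k-1}],\qquad w_k=O(M^{-4/3})\ \text{ on }[s_k-M^{-2/3},s_k],\qquad w_k\le\eta\ \text{ on }[s_k,T].
\end{equation}

\noindent\emph{Sites and flags.} A \emph{site} is a point $\xi\in\{-L,\dots,L\}^4$. Its \emph{type} is the least $k$ for which $\theta_k(\xi)>0$, where
$$
\theta_1=2(\xi_1-\xi_2)-1,\quad \theta_2=2(\xi_3-\xi_4)-1,\quad \theta_3=1-2\xi_1,\quad \theta_4=1-2\xi_3,\quad \theta_5=1.
$$
These are odd integers, and $1\le|\theta_k|\le5L$. The \emph{flags} are five \emph{tests}, labeled $1,\dots,5$, and the following \emph{gates}. Each gate $y$ has a set $\cT_y$ of permitted types and a set $\cI_y$ of inputs.
\begin{itemize}
\item For $i\in\{1,2\}$ and $S'\subset\Gamma$, the \emph{wire gate} $[i,S']$ has permitted type $i$. Its inputs are the node gates whose letter belongs to $S'$.
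\item For $\gamma,\gamma'\in\Gamma$, the \emph{node gate} $(\gamma,\gamma')$ has letter $\phi(\gamma,\gamma')$, permitted type $5$, and inputs $[1,\{\gamma\}]$ and $[2,\{\gamma'\}]$.
\item One more node gate, the \emph{boundary gate}, has letter $\gamma_0$, permitted types $3$ and $4$, and no inputs.
\end{itemize}

\noindent\emph{Players.} Each of the following groups has its own states.
\begin{center}
\begin{tabular}{llll}
group & size & active state & exit\\ \hline
followers of a flag $y$ & $M$ & $R_y$ & absorbing state $F_y$\\
leaders of a test $k$ & $\Lambda^3M$ & $A_k$ & first state of a clock of index $k$\\
leaders of a gate $y$ & $\Lambda^2M$ & $A_y$ & first state of a clock of index $6$\\
counter $i\in\{1,\dots,4\}$ & $2L$ & $U_i$ & first state of a clock of index $6$
\end{tabular}
\end{center}
The sizes add up to $N=\nu M$ for an integer $\nu$ that does not depend on $M$. The one remaining player sits in an absorbing state $\circ$ with zero cost. We consider only configurations with these group sizes. They form a set that is closed under all transitions.

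The site of a configuration $n$ is given by $\xi_i:=n_{U_i}-L$. Let $m_y:=n_{F_y}/M\in[0,1]$, and let $r_y$ be the number of leaders and followers of $y$ who are outside their active states. The flag $y$ is \emph{raised} if $r_y\ge1$. A configuration is \emph{blank} if no flag is raised.
\vspace{5pt}

\noindent\emph{Terminal costs.} We set $g_{F_y}=0$, $g_{U_i}=1$, and
\begin{align*}
g_{R_y}&=(2r_y-1)/M &&\text{for a flag }y,\\
g_{A_k}&=m_k-\sum_{\text{tests }k'\ne k}m_{k'}+\eta\,\theta_k(\xi)/L &&\text{for a test }k,\\
g_{A_y}&=1-\Lambda^{1/2}\sum_{\text{tests }k\notin\cT_y}m_k-\Lambda^{5/2}\sum_{y'\in\cI_y}m_{y'} &&\text{for a gate }y.
\end{align*}
Finally, for each flag $y$, we add the penalty $\frac2\kappa\sum_{\text{flags }y'\ne y}m_{y'}$ to the cost of the three clock states of its leaders.

This is an LQ game that does not depend on $M$. Indeed, $g_x$ never involves $n_x$, and $n_z/M=\nu\mu_z$ for $z\ne x$. Moreover, $1/M=n_\circ/M$ and $1=\sum_z\mu_z$.

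\subsection{Flags}

Let $B$ be the first state of a clock of index $k$. On the clock states, \eqref{eq:V} is a linear equation once the rates are given. Hence
\begin{equation}\label{eq:exit}
\Big|V_B(s,n)-w_k(s)-\frac2\kappa\sum_{y'\ne y}\E_{s,n}[m_{y'}]\Big|\le T\delta
\end{equation}
if the clock belongs to the leaders of $y$. For a counter, the same bound holds without the sum. In particular, every exit has value at least $-T\delta$. By Lemma~\ref{lem:FK} and continuity, every active state $x$ satisfies
\begin{equation}\label{eq:stay}
\E^x_{s,n}[g_x]<-2T\delta\quad\Longrightarrow\quad a_x(\cdot,n)=0\ \text{ in a neighborhood of }s.
\end{equation}
Below, a statement about ``the chain'' holds under $\P_{s,n}$ and under every $\P^x_{s,n}$.

\begin{Lem}\label{lem:flags}
The following hold.
\begin{enumerate}[\rm(i)]
\item If $y$ is raised in $n$ and $s\ge s_0$, the final value of $m_y$ has expectation at least $\kappa$.
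\item The rate $a_x$ of a leader or counter with a clock of index $k$ is at most $2$, and it vanishes for $s\le s_{k-1}$.
\item Once a flag is raised, the chain raises no further flag.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Apply Lemma~\ref{lem:run} with $r=r_y$ and $\cR=\{r_y\ge1\}$. While the remaining time is in $[s_0-1,s_0]$, each remaining follower of $y$ who is not frozen leaves at rate at least $b(s_0)/2$. The claim follows from the choice of $\kappa$.

(ii) Lemma~\ref{lem:FK} gives $V_x\le1+5\eta+T\delta\le3/2$. Now use \eqref{eq:exit} and \eqref{eq:clock}.

(iii) Fix flags $y\ne y'$, and consider the set of configurations in which $y$ is raised and $y'$ is not. On this set, the exit of the leaders of $y'$ has value at least $2-T\delta$. This follows from \eqref{eq:exit}, together with \eqref{eq:clock} if $s\le s_0$ and with (i) if $s\ge s_0$. So these leaders never move there.

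Let $\sigma\in[0,T]$ be maximal such that the followers of $y'$ have rate zero on this set for all $s<\sigma$. A chain started in the set with remaining time $\sigma$ stays in it. It therefore ends with $g_{R_{y'}}=-1/M<-2T\delta$. By \eqref{eq:stay}, the rates vanish near $\sigma$, and so $\sigma=T$.
\end{proof}

We record two consequences for a blank configuration $n$. First, the chain raises at most one flag, and the strong Markov property gives
\begin{equation}\label{eq:prob}
\kappa\,\P^x_{s,n}(y\text{ is raised with remaining time}\ge s_0)\le\E^x_{s,n}[m_y]\le\P^x_{s,n}(y\text{ is ever raised}).
\end{equation}
Second, the sum in \eqref{eq:exit} vanishes for a leader who exits from $n$. Thus a leader or counter with a clock of index $k$ satisfies, in the notation of Lemma~\ref{lem:FK},
\begin{equation}\label{eq:rate}
a_x(s,n)\ge e^{-T}\E^x_{s,n}[g^+]-\E^x_{s,n}[g^-]-w_k(s)-3T\delta.
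\end{equation}

\subsection{Tests}

Although $\theta_k/L$ may be of order $1/N$, the equilibrium detects its sign.

\begin{Lem}\label{lem:tests}
Let $\xi$ have type $k$. For every blank $n$ at $\xi$ and every $s\in[s_k-h,T]$,
\begin{equation}\label{eq:tests}
a_{A_k}(s,n)\ge c_1,\qquad a_{A_{k'}}(s,n)=0\quad\text{for all tests }k'\ne k.
\end{equation}
For $s\ge s_k$, the chain started at $(s,n)$ satisfies
\begin{equation}\label{eq:testm}
\E[m_k]\ge\kappa(1-C/\Lambda),\qquad \E[m_{k'}]\le C/\Lambda\quad\text{for all tests }k'\ne k.
\end{equation}
\end{Lem}

\begin{proof}
We proceed in three steps.
\vspace{5pt}

\noindent\emph{Step 1.} We claim that for $s\le s_k$, all leaders and followers of flags other than $k$ have rate zero at the blank configurations at $\xi$. By Lemma~\ref{lem:flags}(ii), the counters, the leaders of the gates and the leaders of the tests $k'>k$ stay in their active states during this period. In particular, the site does not change.

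Let $\sigma\le s_k$ be maximal such that the claim holds for $s<\sigma$. A chain started at one of these configurations with remaining time $\sigma$ raises no flag other than $k$. It therefore ends with $g_{R_y}=-1/M$ for $y\ne k$, and with $g_{A_{k'}}\le-\eta/L$ for $k'<k$. Since $\delta=o(1/M)$, \eqref{eq:stay} shows that the claim holds near $\sigma$. This proves it on $[0,s_k]$.
\vspace{5pt}

\noindent\emph{Step 2.} Let $s':=s_k-M^{-2/3}$ and $s\in[s',s_k]$. By Step 1, the chain ends with $g_{A_k}\ge m_k+\eta/L$. Hence \eqref{eq:rate} and \eqref{eq:clock} give
$$
a_{A_k}(s,n)\ge e^{-T}\big(\E^{A_k}_{s,n}[m_k]+\eta/(2L)\big).
$$
Let $\underline a(s)$ be the minimum of $a_{A_k}(s,\cdot)$ over the blank configurations at $\xi$, and set
$$
Z(s):=(\Lambda^3M-1)\int_{s'}^s\underline a(u)\,\d u.
$$
With probability at least $1-e^{-Z(s)}$, the chain raises $k$ before the remaining time falls to $s'$. By \eqref{eq:prob},
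$$
\underline a(s)\ge e^{-T}\big(\kappa(1-e^{-Z(s)})+\eta/(2L)\big).
$$
As $\Lambda^3M-1\ge L\ge M$, this yields $\dot Z\ge c(MZ+1)$ while $Z\le1$. So $Z$ reaches $1$ within time $O(M^{-1}\log M)=o(M^{-2/3})$. From then until $s_k$, we have $\underline a\ge\kappa e^{-T}/2=2c_1$. This proves \eqref{eq:tests} on $[s_k-h,s_k]$.
\vspace{5pt}

\noindent\emph{Step 3.} Suppose that \eqref{eq:tests} holds on $[s_k-h,\sigma]$ for some $\sigma\ge s_k$. Start the chain at $(\sigma,n)$ and observe it for a time $h$. While it is blank and at $\xi$, it raises $k$ at rate at least $c\Lambda^3M$. The total rate at which it raises another flag or changes site is at most $C\Lambda^2M$. Therefore it raises $k$ within time $h$ with probability at least $1-C/\Lambda-e^{-c\Lambda^2}$. Together with \eqref{eq:prob}, this gives \eqref{eq:testm} at $\sigma$.

Now \eqref{eq:rate}, \eqref{eq:clock} and $|\theta_k|\le5L$ imply that
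$$
a_{A_k}(\sigma,n)\ge4c_1-6\eta-C/\Lambda-o(1)>c_1.
$$
For the other tests,
$$
\E^{A_{k'}}_{\sigma,n}[g_{A_{k'}}]\le-\kappa+5\eta+C/\Lambda\le-\kappa/2.
$$
By continuity and \eqref{eq:stay}, the property \eqref{eq:tests} extends beyond $\sigma$ if $\sigma<T$. It is a closed condition, so it holds up to $T$.
\end{proof}

\subsection{Gates}

We say that a gate $y$ is \emph{on} at $(s,\xi)$ if $a_{A_y}(s,n)\ge c_1$ for all blank $n$ at $\xi$. In that case $V_{A_y}\ge c_1-T\delta\ge0$. It is \emph{off} if $V_{A_y}(s,n)\le-1$ for all such $n$, in which case $a_{A_y}=0$. The \emph{neighborhood} of $\xi$ consists of $\xi,\xi-e_1,\dots,\xi-e_4$.

\begin{Lem}\label{lem:gates}
Let $y$ be a gate and $s\in[s_6+h,T]$.
\begin{enumerate}[\rm(i)]
\item If the type of $\xi$ is not in $\cT_y$, then $y$ is off at $(s,\xi)$.
\item If $\xi\ge0$ and an input of $y$ is on at some $\xi-e_i$ throughout $[s-h,s]$, then $y$ is off at $(s,\xi)$.
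\item If $\xi\ge0$, the type of $\xi$ is in $\cT_y$, and all inputs of $y$ are off in the neighborhood of $\xi$ throughout $[s-h,s]$, then $y$ is on at $(s,\xi)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix a blank $n$ at $\xi$, work under $\P^{A_y}_{s,n}$, and set $I:=\E[1-g_{A_y}]\ge0$. If $I\ge3$, then $V_{A_y}\le-1$ by Lemma~\ref{lem:FK}. If $I\le c_1$, then \eqref{eq:rate} gives $a_{A_y}\ge e^{-T}-c_1-\eta-o(1)\ge c_1$. Similarly, \eqref{eq:rate} shows that the counters have rate at least $c_1$ at blank configurations when the remaining time is at least $s_6$.

Call a transition an \emph{event} if it changes the site or raises a flag. Consider the first $h$ units of time, as long as the chain is blank. By Lemmas~\ref{lem:run}, \ref{lem:flags} and~\ref{lem:tests}, at every site,
\begin{itemize}
\item flags are raised at total rate at least $c\Lambda^3M$, and events occur at total rate at most $C\Lambda^3M$;
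\item the counters and the leaders of the gates cause events at total rate at most $C\Lambda^2M$;
\item the followers cause events at total rate at most $CM$.
\end{itemize}

(i) By \eqref{eq:testm}, $I\ge\Lambda^{1/2}\kappa/2\ge3$.

(ii) Let $y'$ be the input in question. Since $\xi_i\ge0$, the site changes to $\xi-e_i$ at rate at least $c_1L$. With probability at least $c/\Lambda$, this is the first event and it occurs within time $h/2$. Given this, with probability at least $c/\Lambda$ the next event raises $y'$ and occurs within a further time $h/2$. By \eqref{eq:prob}, $\E[m_{y'}]\ge c\Lambda^{-2}$. Hence $I\ge c\Lambda^{1/2}\ge3$.

(iii) An input $y'$ can be raised only in one of three cases. In the first, no flag is raised within time $h$, which has probability at most $e^{-c\Lambda^2}$. In the second, the first flag is raised within time $h$ by a follower, which has probability at most $C\Lambda^{-3}$. In the third, it is raised within time $h$ by a leader of $y'$. This can happen only outside the neighborhood of $\xi$. So the first two events must change the site, and the first flag must then be raised by the leader of a gate. This has probability at most $(C/\Lambda)^3$.

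Thus $\E[m_{y'}]\le C\Lambda^{-3}$ for every input $y'$. With \eqref{eq:testm}, we obtain $I\le C\Lambda^{-1/2}\le c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For $0\le p,q\le M$, set $\xi(p,q):=(p,p,q,q)$ and $\sigma_{p+q}:=s_6+(2(p+q)+1)h$. We prove two statements by induction on $p+q$.
\begin{enumerate}[(a)]
\item For $s\ge\sigma_{p+q}$, one node gate with letter $\omega(p,q)$, the same for all $s$, is on at $\xi(p,q)$. All other node gates are off there.
\item For $s\ge\sigma_{p+q}+h$, the gate $[1,S']$ at $\xi(p,q)+e_1$ and the gate $[2,S']$ at $\xi(p,q)+e_3$ are off if $\omega(p,q)\in S'$, and on otherwise.
\end{enumerate}
We first show that (a) implies (b). The two sites in (b) have types $1$ and $2$, respectively. Every site in their neighborhoods, other than $\xi(p,q)$, has type $1$ or $2$. At such sites all node gates are off, by Lemma~\ref{lem:gates}(i). Parts (ii) and (iii) of that lemma now give (b).

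If $pq=0$, then $\xi(p,q)$ has type $3$ or $4$. The boundary gate is the only node gate permitted there, and it has no inputs. So (a) holds.

If $p,q\ge1$, then $\xi(p,q)$ has type $5$. In its neighborhood, the only site of type $1$ is $\xi(p,q)-e_2=\xi(p-1,q)+e_1$. The only site of type $2$ is $\xi(p,q)-e_4=\xi(p,q-1)+e_3$. We apply Lemma~\ref{lem:gates}, with (b) at $(p-1,q)$ and $(p,q-1)$. It shows that the gate $(\gamma,\gamma')$ is on if $\gamma=\omega(p-1,q)$ and $\gamma'=\omega(p,q-1)$, and off otherwise. This is (a).

Since $(4M+2)h\le1$, statement (b) holds for all $s\in[T-1,T]$, that is, for $t\in[0,1]$. Take $x_*:=A_{[1,S]}$ and $\mu^M(p,q):=(n-e_{x_*})/N$. Here $n$ is the blank configuration at $\xi(p,q)+e_1$ in which all counter players outside their active states are in the last state of their clocks.
\end{proof}

\section{Error analysis}
\label{sec:errors}

Iterations with inexact best responses produce an $\varepsilon$-MPE~\cite[Proposition 5.4]{HLSY}. The next lemma makes Theorem~\ref{thm:sim} applicable to such controls. It does not compare them with the exact equilibrium, so it avoids a Gr\"onwall factor that is exponential in $N$.

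\begin{Lem}\label{lem:eps}
Fix an LQ game. There is a constant $C$ such that, for all large $N$ and every $N^{-8}$-MPE $\beta$, some approximate solution $v$ satisfies
$$
\max_{[0,T]\times\sX}|J(\cdot,\beta;\beta)-v|+\max_{(x,\mu)\in\sX}\big\|(\beta-\alpha[v])(\cdot,x,\mu)\big\|_{L^2(0,T)}\le CN^{-5/2}.
$$
\end{Lem}

\begin{proof}
We use the original time $t$. Set $\varepsilon:=N^{-8}$, $u:=v^\beta$, $\alpha:=\alpha[u]$ and $D:=J(\cdot,\beta;\beta)-u$. Then $0\le D\le\varepsilon$. Since $\min g\le u\le\max g$, both $u$ and $\alpha$ are bounded independently of $N$ and $\beta$.
\vspace{5pt}

\noindent\emph{Step 1.} The dynamic programming equation for $u$ reads
$$
-\dot u=\Phi(u)+\zeta,\qquad \zeta:=(\sL^\beta_\mu-\sL^\alpha_\mu)u.
$$
We subtract it from the linear equation for $J(\cdot,\beta;\beta)$. As $\alpha$ minimizes the strongly convex function $a\mapsto\frac12|a|_2^2+\sL^a_xu$ over $a\ge0$, we obtain
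$$
-\dot D\ge\tfrac12|\beta-\alpha|_2^2+(\sL^\beta_x+\sL^\beta_\mu)D\ge\tfrac12|\beta-\alpha|_2^2-\varepsilon\,q^\beta,
$$
where $q^\beta(t,x,\mu)$ is the total jump rate under $\beta$. Let $Y:=\max_\sX\|\beta-\alpha\|_{L^2(0,T)}$. At each point of $\sX$, we have $\int_0^Tq^\beta\,\d t\le CN(1+Y)$. Integrating in time gives $Y^2\le CN\varepsilon(1+Y)$, and so $Y\le CN^{-7/2}$.
\vspace{5pt}

\noindent\emph{Step 2.} At each point of $\sX$, Step 1 gives $\int_0^T|\zeta|\,\d t\le CNY\le CN^{-5/2}$. Define $v(t):=u(t)-\int_t^T\zeta(t')\,\d t'$. Then $v(T)=g$, $|v-u|\le CN^{-5/2}$ and $-\dot v=\Phi(u)$. On bounded sets, $\Phi$ is $CN$-Lipschitz in the maximum norm. Therefore
$$
|\dot v+\Phi(v)|=|\Phi(v)-\Phi(u)|\le CN^{-3/2}\le\delta
$$
for large $N$. The stated bound follows from the estimates on $D$, $Y$ and $v-u$.
\end{proof}

\section{Proofs of the lower bounds}
\label{sec:lower}

\subsection{Running time}

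We follow the plan that Gurvich and Vyalyi~\cite{GV} use for subtraction games.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Step 1.} By the time hierarchy theorem~\cite[Chapter 3]{AB}, some set of positive integers is decidable in time $O(2^{4l})$ on $l$-bit inputs, but not in time $O(2^{7l/2})$. We place a copy of it on the even integers, and a padded EXP-complete problem on the odd integers. This gives an EXP-hard set $\cL$ with the same two properties.

A multi-tape machine can decide $1,2,3,\dots$ in turn and print the first $j$ answers within $O(j^5)$ steps. The standard quadratic simulation turns it into a one-tape machine that starts on a blank tape. For some integer $C_0\ge1$ and every $j$, this machine writes the answer for $j$ on a separate track of cell $j$ within $C_0j^{10}$ steps, and never changes it afterwards.
\vspace{5pt}

\noindent\emph{Step 2.} Let $\chi_i(j)$ be the content of cell $j$ after $i$ steps, including the state of the head if it is there. The head starts at $0$, so $\chi_i(j)$ is blank for $|j|>i$. Let $\gamma_0$ be a new letter. For $p,q\ge1$, write $j=(p-q)/2$ and set
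$$
\omega(p,q):=\begin{cases}\chi_i(j),&p+q=2i+2,\\ \big(\chi_i(j-\frac12),\,\chi_i(j+\frac12)\big),&p+q=2i+3.\end{cases}
$$
This is the diagram of an automaton. Its rule maps $(\gamma_0,\gamma_0)$ to $\chi_0(0)$. Otherwise it joins two cells into a pair, or it applies the transition of the machine to the three cells of two overlapping pairs. A single argument $\gamma_0$ is read as blank.

Let $S$ be the set of cell contents that carry a positive answer, and take the game of Theorem~\ref{thm:sim}. For an $l$-bit integer $j$, put $i:=C_02^{10l}$ and $M:=3i$. Then
$$
j\in\cL\quad\Longleftrightarrow\quad\omega(i+1+j,\,i+1-j)\in S.
$$
The number $N=\nu M=O(2^{10l})$ and the point $\mu:=\mu^M(i+1+j,i+1-j)$ are computable in time polynomial in $l$. We may assume that $l$ is large.
\vspace{5pt}

\noindent\emph{Step 3.} Let $\beta$ be an $N^{-8}$-MPE. By Lemma~\ref{lem:eps} and Theorem~\ref{thm:sim}, $J(0,x_*,\mu,\beta;\beta)$ is at most $-1+o(1)$ if $j\in\cL$, and at least $-o(1)$ otherwise. Comparing an approximation within $1/4$ with $-1/2$ therefore decides $\cL$. This proves EXP-hardness. A running time $O(N^{1/3})$ would decide $\cL$ in time $O(2^{10l/3})$, contrary to Step 1. We have proved (ii). Part (i) follows because the MPE is an $N^{-8}$-MPE.
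\vspace{5pt}

\noindent\emph{Step 4.} Suppose that $\beta$ is given by a network as in (iii). The same $N$, and hence the same network, serves all $l$-bit inputs. Let $t$ be uniform on $[0,1]$. By Lemma~\ref{lem:eps}, Theorem~\ref{thm:sim} and Chebyshev's inequality, the following holds with probability at least $0.9$: the rate $\beta_{x_*'}(t,x_*,\mu)$ is below $c_1/4$ if $j\in\cL$, and above $3c_1/4$ otherwise.

The network has Lipschitz constant at most $2^{l^{O(1)}}$. Rounding $t$ to $l^{O(1)}$ bits therefore changes this rate by less than $c_1/8$, and the rounded rate can be evaluated in polynomial time. So $\cL$ has randomized circuits of polynomial size. Taking the majority of $O(l)$ runs reduces the error probability below $2^{-l}$, and then one choice of the random bits works for all $l$-bit inputs. This is Adleman's argument~\cite[Chapter 7]{AB}. It gives $\cL\in\mathrm{P/poly}$, and hence $\mathrm{EXP}\subset\mathrm{P/poly}$.
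\end{proof}

\subsection{Evaluations of the cost}

We hide a small reward at an unknown point that is visited only if a run occurs, and we show that this reward causes the run. The final step is the usual argument with disjoint bumps from information-based complexity; see~\cite{No}.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Choose an integer $T$ with $\int_{\bar s+2}^Tb(s)\,\d s\ge56d$, and a positive rational $\lambda\le b(T)/(8d)$. The states are $R,F,U_1,\dots,U_{d-2}$. The state $R$ is active with exit $F$, and $F$ is absorbing. The only other transitions are $U_i\to R$, at the uncontrolled rate $\lambda$. Let $g(R,\mu)=(d-1)\mu_F$, and let $g=0$ in the other states. For $N=(d-1)M$, we then have $g_R=n_F/M$.

Let $n^0$ have $M+1$ players in $R$ and $M$ players in each $U_i$, and let $n^1:=(n^0)^{RF}$. The value to be computed is $V_R(T,n^0)$. On the face $\{n_F=0,\ n_R\ge M+1\}$, and for any $f$ that vanishes in the state $R$, the NLL equation reads
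\begin{equation}\label{eq:face}
\dot V_R(n)=a_R(n)\,\Pi(n)+\lambda\sum_in_{U_i}\big(V_R(n^{U_iR})-V_R(n)\big),\qquad V_R(0,n)=0,
\end{equation}
where
$$
\Pi(n):=(n_R-1)\big(V_R(n^{RF})-V_R(n)\big)-\tfrac12a_R(n).
$$
If $f=0$, then $V_F=0$ and $a_R=V_R^+$. By uniqueness for \eqref{eq:face}, $V_R$ then vanishes on the face.
\vspace{5pt}

\noindent\emph{Step 1.} A \emph{target} is a configuration $n'$ obtained from $n^1$ by making each of the $d-1$ possible transitions at most $\lambda M/(2d)$ times. There are $K\ge(\lambda M/(2d))^{d-1}$ targets. Fix a smooth function $\Theta:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\Theta(0)=1$. To a target $n'$ we associate
$$
f(F,\mu):=-e^{-N}\,\Theta\big(3(N\mu-n'+e_F)\big),\qquad f(x,\cdot):=0\quad\text{for }x\ne F.
$$
These functions have disjoint supports, and their $C^r$ norms tend to zero.

Fix one of them. For large $N$, the function $v^{N,f}$ is an approximate solution of the LQ game, with residual $f$. Hence Lemma~\ref{lem:run} applies, with $n_F$ as the counting function and $\cR=\{n_F\ge1,\ n_R+n_F\ge M\}$. Also, $V_F$ is the expected time integral of $f$, so $-Te^{-N}\le V_F\le0$.
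\vspace{5pt}

\noindent\emph{Step 2.} Let $s\ge\bar s+2$, and consider the first two units of time under $\P^F_{s,n^1}$. Fix a sequence of $m\le\lambda M/2$ transitions that leads from $n^1$ to $n'$. By Lemma~\ref{lem:run}, each of them has rate at least $\lambda M/2$, and the total jump rate is at most $3N$. The probability of making exactly these transitions in the first unit of time, and none in the second, is therefore at least
$$
\frac{(\lambda M/2)^m}{m!}\,e^{-6N}\ge e^{-6N}.
$$
Thus $V_F(s,n^1)\le-e^{-7N}$.
\vspace{5pt}

\noindent\emph{Step 3.} Suppose that $V_R(n)\le0$ at a point of the face. Then $a_R(n)\le Te^{-N}$, and Lemma~\ref{lem:run} gives $\Pi(n)\ge b/2-Te^{-N}>0$. By \eqref{eq:face}, the minimum of $V_R$ over the face cannot decrease while it is non-positive. Hence $V_R\ge0$ on the face.

Set $Z(s):=V_R(s,n^0)$. Suppose that $s\ge\bar s+2$ and $Z(s)\le b(s)/2$. Lemma~\ref{lem:run} gives $\Pi(n^0)\ge Mb/2-3/2\ge Mb/4$, and Step 2 gives $a_R(n^0)\ge Z+e^{-7N}$. Consequently,
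$$
\dot Z\ge\frac{Mb}4\big(Z+e^{-7N}\big)-d\lambda MZ\ge\frac{Mb}8\big(Z+e^{-7N}\big).
$$
Since $b$ is decreasing, the inequality $Z\ge b/2$ persists once it holds at some time in $[\bar s+2,T]$. If it never held, then the choice of $T$ would give $Z(T)+e^{-7N}\ge e^{7dM-7N}\ge1$, which contradicts $Z(T)<b(T)/2$. So $Z(T)\ge b(T)/2$.
\vspace{5pt}

\noindent\emph{Step 4.} The value is $0$ for $f=0$, and at least $b(T)/2$ for each of the $K$ bumps. Consider an algorithm with accuracy $b(T)/5$ that makes at most $Q$ evaluations. When it is run on $f=0$, there is a bump whose support it meets with probability at most $Q/K$. When it is run on that bump, it returns a number within $b(T)/5$ of zero with probability at least $2/3-Q/K$. Such an answer is wrong, so $Q\ge K/3$.
\end{proof}

\section{Example}
\label{sec:example}

Take $\Gamma=\{0,1\}$, $\gamma_0=1$ and $S=\{0\}$, and let $\phi$ be addition modulo $2$. Then $\omega(p,q)$ is the parity of $\binom{p+q}p$. The construction has $18$ flags and $125$ states. For large $M$, a player in state $x_*$ who sees $\mu^M(p,q)$ at time zero moves at rate at least $c_1$ if $\binom{p+q}p$ is odd, and does not move if it is even. On this slice of the simplex, the support of the equilibrium control is thus a discrete Sierpi\'nski triangle with mesh $1/N$. By~\cite[Theorem 3.2]{HLSY}, the Picard and weighted Picard iterations converge to this control.

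\end{document}
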